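# Zeroth-Order Hybrid Gradient Descent Without Smoothing: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order hybrid gradient descent (ZO-HGD), due to Sharma, Xu, Liu, Chen, Lin and Varshney, minimizes a stochastic objective using function values alone. It mixes finite differences along random directions with finite differences along importance-sampled coordinates. We give a short, self-contained proof of its main convergence theorem, which concerns smooth nonconvex objectives. Up to a Taylor remainder, each part of the hybrid estimator is a sample gradient multiplied by a random matrix whose mean is the identity. The theorem follows from the second moments of these two matrices and one telescoping sum. No smoothed objective or external lemma is needed. We obtain the original rate, with explicit constants, for the original step sizes and smoothing parameters. The same estimate also gives the convex and strongly convex rates.

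## I. Introduction

Zeroth-order (ZO) methods are used when a function can be evaluated but its gradient is out of reach. They run a first-order method on a gradient estimate built from finite differences. Taking the differences along random directions leads to ZO-SGD [2], and taking them along sampled coordinates leads to ZO-SCD [3]. On smooth nonconvex problems in dimension $d$, both converge at rate $O(\sqrt{d/T})$ in $T$ iterations.

Sharma et al. [1] combined the two. Their method, ZO-HGD, forms an estimate from $n_{\rm r}$ random directions, uses it to choose coordinate sampling probabilities, and steps along a weighted average of the two resulting estimates. Their main result [1, Theorem IV.3] is

$$
\mathbb E\|\nabla f(\bar x_T)\|^2=O\left(\sqrt{\frac{d_{\rm nr}}{T}\,\frac{1}{1+d_{\rm nr}/\bar P_T}}\right),\tag{1}
$$

where $d_{\rm nr}=1+d/n_{\rm r}$ and $\bar P_T$ is the average inverse sampling probability.

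The proof in [1] is the only one we know. It follows the randomized smoothing approach [4], [5], which views the random-direction estimate as a stochastic gradient of an auxiliary function. It imports lemmas on that function and on coordinate differences from [6]–[8]. It then expands the variances over samples, directions and coordinates, and bounds four terms of the descent inequality separately.

A second line of work compares finite differences directly with directional derivatives. The closest precedent for our argument is Lemma 1 of Duchi et al. [9], which does this for one random direction. Random matrices acting on the gradient appear in gradient sketching [10] and in the smoothing-free analyses of Kozak et al. [11] and Rando et al. [12]. The latter two require orthogonal directions of equal weight, which excludes the hybrid estimator. See [13] for a recent survey. The second moment of a randomly sparsified vector is used in [14] and in [1], and adaptive coordinate sampling is also studied in [15]. Our telescoping step is the usual one for SGD [2], with a bias term as in [16]. None of these ingredients is new. Our contribution is to show that they reduce the analysis of ZO-HGD to one short estimate.

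### A. Our Contributions

- We bound the bias and second moment of the whole hybrid estimator through a single decomposition. The argument needs no expansion over mini-batches, and no information about how the coordinate probabilities depend on the random directions.
- We deduce (1) with explicit constants. The complete proof consists of Appendix B and Appendix C-A. It also allows random sampling probabilities and unrelated smoothing parameters.
- We recover the convex and strongly convex rates of [1] from the same estimate.

Section II fixes the setting, and Section III states the estimate. Section IV contains the main theorem, Section V treats convex objectives, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

The problem is

$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi F(x;\xi),\qquad f^*=\inf f>-\infty .\tag{2}
$$

As in [1], the losses $F(\cdot;\xi)$ are smooth and $\mathbb E\nabla F(x;\xi)=\nabla f(x)$. By smooth we mean that they are continuously differentiable and that, for some finite $\ell$,

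$$
\mathbb E\|\nabla F(y;\xi)-\nabla F(x;\xi)\|^2\le \ell^2\|y-x\|^2\quad\text{for all }x,y.\tag{3}
$$

The proof of [1, Proposition III.2] takes every $\nabla F(\cdot;\xi)$ to be $L$-Lipschitz, which implies (3) with $\ell=L$. Appendix C-B discusses this point. The two numbered assumptions are those of [1].

**Assumption 1.** For all $x,y$, we have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption 2.** For all $x$ and $i$, we have $\mathbb E(\nabla F(x;\xi)-\nabla f(x))_i^2\le\zeta^2$. We write $\sigma^2=d\zeta^2$.

**RGE.** Let $u_1,\dots,u_{n_{\rm r}}$ be uniform on the unit sphere, independent of each other and of $\xi$. The random gradient estimator at $x$ is

$$
\hat g_{\rm r}(\xi)=\frac d{n_{\rm r}}\sum_{j=1}^{n_{\rm r}}\frac{F(x+\mu_{\rm r}u_j;\xi)-F(x;\xi)}{\mu_{\rm r}}\,u_j .\tag{4}
$$

**CGE.** Let $p\in(0,1]^d$, and let $\mathcal I$ be a random set of coordinates with $\Pr(i\in\mathcal I\mid p)=p_i$. The coordinate-wise gradient estimator at $x$ is

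$$
\hat g_{\rm c}(\xi)=\sum_{i\in\mathcal I}\frac1{p_i}\,\frac{F(x+\mu_{\rm c}e_i;\xi)-F(x-\mu_{\rm c}e_i;\xi)}{2\mu_{\rm c}}\,e_i .\tag{5}
$$

The smoothing parameters $\mu_{\rm r},\mu_{\rm c}>0$ enter the main theorem only through

$$
\delta=\frac\ell2\max\{d\mu_{\rm r},\sqrt d\,\mu_{\rm c}\}.\tag{6}
$$

## III. Hybrid Gradient Estimator

**The HGE.** Take $\alpha\in[0,1]$ and mini-batches $\mathcal B^{\rm r},\mathcal B^{\rm c}$ of any fixed sizes. The hybrid gradient estimator of [1] is

$$
\hat g=\frac{\alpha}{|\mathcal B^{\rm r}|}\sum_{\xi\in\mathcal B^{\rm r}}\hat g_{\rm r}(\xi)+\frac{1-\alpha}{|\mathcal B^{\rm c}|}\sum_{\xi'\in\mathcal B^{\rm c}}\hat g_{\rm c}(\xi').\tag{7}
$$

The vector $p$ may depend arbitrarily on the samples and directions in the first sum. This includes the importance sampling rule of [1]. As there, $\mathcal B^{\rm c}$ is independent of $(p,\mathcal I)$.

**Bias and second moment.** Define

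$$
P=\frac1d\sum_{i=1}^d\frac1{p_i},\qquad h(z)=\alpha^2d_{\rm nr}+(1-\alpha)^2z .\tag{8}
$$

**Proposition III.1.** *Suppose (3) and Assumption 2 hold, and $p_i\ge c$ for all $i$, where $c>0$ is a constant. Then, with $g=\nabla f(x)$,*

$$
\|\mathbb E\hat g-g\|\le\delta,\tag{9}
$$

$$
\mathbb E\|\hat g\|^2\le4h(1/c)\big(\|g\|^2+\delta^2\big)+4\sigma^2\,\mathbb Eh(P).\tag{10}
$$

*Proof.* See Appendix B.

**Choice of the combination coefficient.** The step size will absorb the first term of (10), so the second term decides the rate. If $\bar P$ bounds the mean of $P$, we therefore minimize the quadratic $\alpha\mapsto h(\bar P)$. The minimizer and minimum value are

$$
\alpha=\Big[1+\frac{d_{\rm nr}}{\bar P}\Big]^{-1},\qquad H=h(\bar P)=\frac{d_{\rm nr}}{1+d_{\rm nr}/\bar P}.\tag{11}
$$

These are the coefficient chosen in [1] and the factor appearing in (1).

## IV. ZO Hybrid Gradient Descent

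> **Algorithm 1 (ZO-HGD [1]).** Given $x_0$, repeat for $t=0,\dots,T-1$:
> 1. Draw a fresh mini-batch and fresh directions, and compute the RGE at $x_t$.
> 2. Choose probabilities $p_t=(p_{t,i})$ using this estimate, and draw $\mathcal I_t$.
> 3. Compute the CGE at $x_t$ on an independent mini-batch.
> 4. Form $\hat g_t$ by (7), and set $x_{t+1}=x_t-\eta_t\hat g_t$.
>
> Return $\bar x_T$, drawn uniformly from $x_1,\dots,x_T$.

**Convergence analysis.** Let $P_t$ be the value of $P$ at step $t$, and let $\bar P_T=\frac1T\sum_{t<T}P_t$. Let $\Delta>0$ be an upper bound on $f(x_0)-f^*$.

**Theorem IV.1.** *Consider problem (2) with smooth losses, under Assumptions 1 and 2. Let $c>0$ and $\bar P$ be constants such that $p_{t,i}\ge c$ for all $t,i$ and $\mathbb E\bar P_T\le\bar P$. Take $\alpha$ and $H$ from (11), and a constant step size*

$$
0<\eta\le\eta_{\max}=\frac1{24L}\min\{3c,\,1/d_{\rm nr}\}.
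$$

*Then, for every $T\ge1$ and all smoothing parameters,*

$$
\mathbb E\|\nabla f(\bar x_T)\|^2\le\frac{4\Delta}{\eta T}+8L\sigma^2H\eta+3\delta^2 .\tag{12}
$$

*In particular, suppose $\mu_{\rm c}=\mu_{\rm r}\sqrt d/2\le K\big(H/(d^2T)\big)^{1/4}$ for a constant $K$. Take $\eta=\min\{\eta_*,\eta_{\max}\}$, where $\eta_*=\sqrt{\Delta/(2L\sigma^2HT)}$. If $\eta_*\le\eta_{\max}$, then*

$$
\mathbb E\|\nabla f(\bar x_T)\|^2\le\Big(8\sigma\sqrt{2L\Delta}+3K^2\ell^2\Big)\sqrt{\frac{d_{\rm nr}}{T}\,\frac1{1+d_{\rm nr}/\bar P}} .\tag{13}
$$

*Otherwise, (13) holds with $4\Delta/(\eta_{\max}T)$ added to its right side.*

*Proof.* See Appendix C-A.

To obtain [1, Theorem IV.3], whose hypothesis is $p_{t,i}\ge c_t$, take $c=\min_{t<T}c_t$, $\ell=L$ and $\bar P=\bar P_T$. The combination coefficient, step-size bound, smoothing parameters and rate then agree with those of [1]. Two conventions of that paper are made explicit here.

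- In [1], $\bar P_T$ is treated as a number, since it determines $\alpha$ and appears outside the expectation in (1). Theorem IV.1 covers that case and also allows $\bar P_T$ to be random.
- The statement in [1] only bounds $\eta$ from above, but its proof optimizes $\eta$ and takes the optimum to be admissible. This is the case $\eta_*\le\eta_{\max}$, which holds for large $T$ when $c$ and $\sigma>0$ are fixed. Appendix C-B shows that such a proviso is necessary.

Table I compares the two proofs.

| | Proof in [1] | This paper |
|---|---|---|
| Smoothed objective and its gradient formula | Used | Not used |
| Imported lemmas | From [6], [7], [8] | None |
| Intermediate propositions | Three | One |
| Mini-batches | Variance expansions | Convexity |
| Condition $\mu_{\rm c}L\sqrt d\le\sigma$ | Required | Not required |
| Smoothness of the losses | For each sample | In mean square |

*Table I: Ingredients of the two proofs of (1).*

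**Tradeoff between RGE and CGE.** Since $1/H=1/d_{\rm nr}+1/\bar P$, the factor $H$ lies between $\frac12\min\{d_{\rm nr},\bar P\}$ and $\min\{d_{\rm nr},\bar P\}$. The more accurate estimator thus determines the rate. For uniform probabilities $p_{t,i}=n_{\rm c}/d$, we have

$$
\frac1H=\frac{n_{\rm r}}{n_{\rm r}+d}+\frac{n_{\rm c}}d\ge\frac{n_{\rm r}+n_{\rm c}}{n_{\rm r}+n_{\rm c}+d},
$$

so $H\le1+d/(n_{\rm r}+n_{\rm c})$. These bounds give the three regimes discussed in [1].

## V. ZO-HGD for Convex Optimization

Let $\mathcal X\ni x_0$ be a compact convex set of diameter at most $R$, on which $f$ is convex and $\|\nabla f\|\le G$. Let $x^*$ minimize $f$ on $\mathcal X$. The analysis in [1] takes the iterates to remain in $\mathcal X$. We project each update onto $\mathcal X$, which changes nothing in that case.

**Theorem V.1.** *Suppose (3) and Assumption 2 hold, and $p_{t,i}\ge c>0$. Take $\alpha$ and $H$ from (11) with $\bar P=1/c$, and put $V=4H(G^2+\sigma^2+\delta^2)$. Let $\beta$ be any uniform bound on the bias in (9), for instance $\beta=\delta$.*

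1. *With $\eta_t=R/\sqrt{VT}$,*
$$
\frac1T\sum_{t=1}^T\mathbb Ef(x_t)-f(x^*)\le R\sqrt{V/T}+R\beta .
$$
2. *Suppose $f$ is $\bar\sigma$-strongly convex on $\mathcal X$. Take $\eta_t=8/(\bar\sigma(\tau+t))$ with $\tau>1$. Let $\hat x_T$ be the average of $x_0,\dots,x_{T-1}$ with weights proportional to $(\tau+t)^2$. Then*
$$
\mathbb Ef(\hat x_T)-f(x^*)\le\frac{8V}{\bar\sigma T}+\frac{\beta^2}{\bar\sigma}+\frac{3\bar\sigma\tau^3R^2}{16T^3}.
$$

*Proof.* See Appendix D.

Here $H=d_{\rm nr}/(1+c\,d_{\rm nr})$. If $\delta\le\sigma$ and $\beta=O(\sqrt{H/T})$, we obtain the rates $O(\sqrt{H/T})$ and $O(H/T)$ of [1, Theorem V.1].

In the strongly convex case, the appendix of [1] allows a larger $\mu_{\rm r}$ than the choice $\beta=\delta$ does. That range follows from the identity $\mathbb E\hat g_{\rm r}=\mathbb E\nabla f(x+\mu_{\rm r}z)$, with $z$ uniform in the unit ball [4], which permits $\beta=\ell\max\{\mu_{\rm r},\sqrt d\mu_{\rm c}/2\}$. We use this identity nowhere else.

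## VI. Conclusion

The convergence rate of ZO-HGD follows from the first two moments of two random matrices and a Taylor remainder. The proof of the main theorem uses only that the directions are independent unit vectors with $\mathbb Euu^\top=I/d$. It therefore applies unchanged to other such distributions, including normalized random sign vectors.

## Appendix A. Mathematical Notations

| Symbol | Meaning |
|---|---|
| $L$, $\ell$ | Smoothness constants of the objective and of the losses |
| $\sigma^2=d\zeta^2$ | Bound on the variance of a sample gradient |
| $\delta$ | Bound on the finite-difference error, see (6) |
| $d_{\rm nr}$ | $1+d/n_{\rm r}$ |
| $c$, $\bar P$ | Lower bound on $p_{t,i}$ and upper bound on $\mathbb E\bar P_T$ |
| $h$, $H$ | The affine function in (8) and its value in (11) |
| $\mathbb E_t$ | Expectation conditional on all draws before step $t$ |

## Appendix B. Hybrid Gradient Estimator

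### Proof of Proposition III.1

The estimator (7) is the average of $\alpha\hat g_{\rm r}(\xi)+(1-\alpha)\hat g_{\rm c}(\xi')$ over all pairs of samples from the two batches. By convexity, (9) and (10) are preserved under averaging, so it suffices to treat one pair. Put $v=\nabla F(x;\xi)$ and $w=\nabla F(x;\xi')$. Both have mean $g$, and Assumption 2 gives $\mathbb Ev_i^2=\mathbb Ew_i^2\le g_i^2+\zeta^2$.

For a fixed unit vector $u$, the error of a forward difference is

$$
r(u)=\frac{F(x+\mu u;\xi)-F(x;\xi)}\mu-\langle v,u\rangle=\int_0^1\langle\nabla F(x+s\mu u;\xi)-v,\,u\rangle\,ds .
$$

By (3) and Minkowski's inequality, its root mean square is at most $\ell\mu/2$. The error of a central difference is $(r(u)-r(-u))/2$, so it obeys the same bound. Substituting into (4) and (5) gives

$$
\hat g=\alpha Av+\alpha a+(1-\alpha)Bw+(1-\alpha)Bb,\tag{S1}
$$

where

$$
A=\frac1{n_{\rm r}}\sum_j d\,u_ju_j^\top,\qquad B=\operatorname{diag}\Big(\frac{\mathbf 1\{i\in\mathcal I\}}{p_i}\Big).
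$$

Here $a$ is the average of the vectors $d\,r(u_j)u_j$. The vector $b$ lists the $d$ central-difference errors and depends only on $\xi'$. By (6), $\mathbb E\|a\|^2\le\delta^2$ and $\mathbb E\|b\|^2\le\delta^2$.

The matrices $d\,u_ju_j^\top$ are independent and have mean $I$ by symmetry. Squaring one of them multiplies it by $d$. The entries of $B$ are rescaled Bernoulli variables. Therefore

$$
\mathbb EA=\mathbb EB=I,\qquad \mathbb EA^2=\frac{d+n_{\rm r}-1}{n_{\rm r}}\,I\preceq d_{\rm nr}I,\qquad \mathbb EB^2=\operatorname{diag}\big(\mathbb E[1/p_i]\big).\tag{S2}
$$

Now $A$ is independent of $v$, and $B$ is independent of $(w,b)$. Hence $\mathbb E\hat g-g=\alpha\mathbb Ea+(1-\alpha)\mathbb Eb$, which proves (9). The same independence and (S2) give

$$
\mathbb E\|Av\|^2\le d_{\rm nr}\big(\|g\|^2+\sigma^2\big),\qquad
\mathbb E\|Bw\|^2\le\frac{\|g\|^2}c+\sigma^2\,\mathbb EP,\qquad
\mathbb E\|Bb\|^2\le\frac{\delta^2}c .
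$$

Apply $\|z_1+\dots+z_4\|^2\le4\sum_k\|z_k\|^2$ to (S1), and insert these bounds together with $\mathbb E\|a\|^2\le d_{\rm nr}\delta^2$. The result is (10). ∎

## Appendix C. Non-convex Case

### A. Proof of Theorem IV.1

Write $g_t=\nabla f(x_t)$, and apply Proposition III.1 conditionally on the past. By (9),

$$
\langle g_t,\mathbb E_t\hat g_t\rangle\ge\|g_t\|^2-\delta\|g_t\|\ge\tfrac12\big(\|g_t\|^2-\delta^2\big).
$$

The step-size condition gives $L\eta\,h(1/c)\le\alpha^2/24+(1-\alpha)^2/8\le1/8$. Assumption 1 and (10) then yield

$$
\begin{aligned}
\mathbb E_tf(x_{t+1})&\le f(x_t)-\frac\eta2\big(\|g_t\|^2-\delta^2\big)+\frac{L\eta^2}2\,\mathbb E_t\|\hat g_t\|^2\\
&\le f(x_t)-\frac\eta4\|g_t\|^2+\frac{3\eta}4\delta^2+2L\sigma^2\eta^2\,\mathbb E_th(P_t).
\end{aligned}\tag{S3}
$$

In particular, each $\mathbb Ef(x_t)$ is finite. For the last iterate, Assumption 1 and $L\eta\le1$ give

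$$
f^*\le f(x_T-\eta g_T)\le f(x_T)-\frac\eta4\|g_T\|^2 .
$$

Take expectations, and add this inequality to (S3) for $t=0,\dots,T-1$. Since $h$ is affine and nondecreasing, $\sum_{t<T}\mathbb Eh(P_t)\le Th(\bar P)=TH$. Thus

$$
\frac\eta4\sum_{t=0}^{T}\mathbb E\|g_t\|^2\le\Delta+\frac{3\eta T}4\delta^2+2L\sigma^2\eta^2TH .
$$

Dropping the term $t=0$ and dividing by $\eta T/4$ proves (12).

For the stated smoothing parameters, $\delta^2=\ell^2d\mu_{\rm c}^2\le K^2\ell^2\sqrt{H/T}$. At $\eta=\eta_*$, the first two terms of (12) both equal $4\sigma\sqrt{2L\Delta H/T}$, which gives (13). At $\eta=\eta_{\max}<\eta_*$, the second term is no larger, and the first is $4\Delta/(\eta_{\max}T)$. ∎

### B. Remarks on the Hypotheses

These remarks explain how the statement in [1] is to be read. The proof above does not depend on them.

*1) The step size.* Fix $\eta$ and $T$, and put $\lambda=\min\{L,1/(4\eta T)\}$. Let $F(x;\xi)=\frac\lambda2\|x\|^2+\langle\xi,x\rangle$, where $\xi$ is centered with coordinate variances $\zeta^2$. Start from a point with $f(x_0)=\Delta$.

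In (S1) we have $\mathbb Ea=0$ and $b=0$, so $\mathbb Ex_t=(1-\eta\lambda)^tx_0$. For $t\le T$, Jensen's and Bernoulli's inequalities give

$$
\mathbb E\|\nabla f(x_t)\|^2\ge2\lambda\Delta(1-2\eta\lambda T)\ge\min\Big\{L\Delta,\frac{\Delta}{4\eta T}\Big\}.
$$

So when $T/H$ is large, (1) can hold with a uniform constant only if $\eta=\Omega(1/\sqrt{HT})$. A step of this order must therefore be admissible.

*2) Smoothness of the losses.* The variance bound in [1] does not follow from Assumptions 1 and 2 alone. Adapting an example from [9, Section 2.2], let $F(x;\xi)=\xi\zeta\sum_i(x_i^2+\epsilon^2)^{1/2}$, where $\xi$ is a uniform random sign. Then $f=0$, and both assumptions hold. At $x=0$ with $n_{\rm r}=1$, letting $\epsilon\to0$ gives

$$
\mathbb E\|\hat g_{\rm r}\|^2\to d^2\zeta^2\,\mathbb E\|u\|_1^2=d^2\zeta^2\Big(1+\frac{2(d-1)}\pi\Big)\ge\frac2\pi d^2\sigma^2 .
$$

For small $\mu_{\rm r}$, [1, Proposition III.2] gives $O(d\sigma^2)$. A smoothness constant for the losses is thus part of the setting of [1].

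Our proof still applies if (3) is dropped and only $\nabla f$ is $L$-Lipschitz. Define $\delta$ with $\ell=L$. The mean $\mathbb E_\xi r(u)$ is the finite-difference error of $f$, so its absolute value is at most $L\mu/2$, and (9) remains true. Assumption 2 bounds the root mean square of $r(u)$ by $L\mu/2+2\sigma$, so (10) holds with $\delta+2d\sigma$ in place of $\delta$. Hence (12) holds with the extra term $8L\eta\,h(1/c)(\delta+2d\sigma)^2$. At $\eta=\eta_*\le\eta_{\max}$ this again gives (1), but with a constant that also depends on $d$ and $c$.

## Appendix D. Convex Case

### Proof of Theorem V.1

Put $\rho_t=\mathbb E\|x_t-x^*\|^2$ and $\varepsilon_t=\mathbb Ef(x_t)-f(x^*)$. In part 1, set $\bar\sigma=0$. Since $P_t\le1/c$, (10) gives $\mathbb E\|\hat g_t\|^2\le V$. Projection does not increase the distance to $x^*$. Expanding $\|x_t-\eta_t\hat g_t-x^*\|^2$, and using the bias bound and (strong) convexity, we get

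$$
2\varepsilon_t\le\Big(\frac1{\eta_t}-\bar\sigma\Big)\rho_t-\frac{\rho_{t+1}}{\eta_t}+2\beta\sqrt{\rho_t}+\eta_tV .\tag{S4}
$$

For part 1, define $x_{T+1}$ by one further projected step, and sum (S4) over $t=1,\dots,T$. Since $\rho_t\le R^2$, the average of the $\varepsilon_t$ is at most $R^2/(2\eta T)+R\beta+\eta V/2$. Substituting $\eta=R/\sqrt{VT}$ proves the claim.

For part 2, we use the weighting of [17], as [1] does. Write $s_t=\tau+t$. We have $2\beta\sqrt{\rho_t}\le\bar\sigma\rho_t/2+2\beta^2/\bar\sigma$, and $s^2(s-4)\le(s-1)^3$ for $s\ge1$. Multiplying (S4) by $s_t^2/2$ therefore gives

$$
s_t^2\varepsilon_t\le\frac{\bar\sigma}{16}\big[(s_t-1)^3\rho_t-s_t^3\rho_{t+1}\big]+\frac{\beta^2s_t^2+4Vs_t}{\bar\sigma}.
$$

Sum over $t<T$. The bracket telescopes to at most $\tau^3R^2$. Divide by $S=\sum_{t<T}s_t^2\ge T^3/3$. By Cauchy–Schwarz, $(\sum_t s_t)/S\le T/\sum_t s_t\le2/T$. Jensen's inequality for $f(\hat x_T)$ completes the proof. ∎
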